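\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title[The maximum-entropy tree formulas]{A Direct Proof of the Tree Formulas for Maximum-Entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Netser Zernik, Schlank and Tessler expressed the parameters of a maximum-entropy distribution, and expectations under it, as sums over trees weighted by moments or by cumulants. We prove all of their formulas with one short computation. The tree sums are placed in the exponent of a Gibbs distribution, and the constraints are seen to hold by cancellation. Existence, analyticity and an explicit error bound follow from the same argument.
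\end{abstract}

\maketitle

\section{Introduction}

Let $r_1,\ldots,r_k$ be real functions on a finite set $\Sigma$. A distribution on $\Sigma$ determines their expectations, but the conditions
\begin{equation}\label{eq:constraints}
\ee_P r_i=\rho_i,\qquad 1\le i\le k,
\end{equation}
rarely determine the distribution $P$. Jaynes \cite{Jaynes} proposed to choose the solution of largest entropy. This solution has the Boltzmann--Gibbs form, with parameters $\lambda_i$ that depend on $\rho=(\rho_1,\ldots,\rho_k)$ only implicitly.

Netser Zernik, Schlank and Tessler \cite{NST} made the dependence explicit. They wrote every Taylor coefficient of $\lambda_i(\rho)$ as a finite sum over trees, and did the same for the expectation $\sigma(\rho)=\ee_Ps$ of a further observable $s$. Each formula has a version with moments and a version with cumulants. Their proof develops a Feynman calculus for perturbed critical points, by Banach iteration over planar trees.

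In this paper we start from the answer and check it. Let $W_j$ be the sum over trees whose output is labeled $j$, and form the Gibbs distribution whose parameters are these sums. In the expansion of the expectation of $r_j$, a tree with an inner vertex appears twice. It appears whole in the linear term, and it appears with the opposite sign, cut into its branches, in a higher term. What survives is $\rho_j$. For the observable $s$ the linear term vanishes, so nothing cancels and the tree sum itself survives. Thus the computation which verifies the formula for $\lambda_j$ also evaluates $\sigma$, and it is the same for moments and cumulants. The outside facts we use are Taylor expansion, Cauchy's estimates and Gibbs' inequality.

The ingredients are old. Cutting a tree at its root goes back to Cayley \cite{Cayley}, and the way a multinomial coefficient absorbs the symmetry factor in Lemma \ref{lem:cut} is familiar from Butcher series \cite[Section III.1]{HLW}. Tree formulas for inverse power series appear in \cite{BCW,HS,Wright,JP}, and for the Legendre transform in \cite{JKM}. The closest arguments we know are those of Abdesselam \cite[Theorem 1]{Abd}, who checks directly that a convergent sum over vertex-labeled trees inverts a polynomial map, and of Jansen, Kuna and Tsagkarogiannis \cite[Section 2.1]{JKT}, who replace an inverse function theorem by an induction on partial sums. We use both ideas. Certifying optimality by Gibbs' inequality is also standard \cite{Csiszar}, \cite[Chapter 12]{CT}. Our contribution is to reduce all the formulas of \cite{NST}, together with the analytic facts needed to state them, to one identity for the weight of a single tree.

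The problem is set up below. Section \ref{sec:results} states the formulas and compares the available proofs. Section \ref{sec:proofs} contains the whole argument.

\subsection{Kullback--Leibler constraint problems}

Fix a distribution $Q=(q_x)_{x\in\Sigma}$ with all $q_x>0$. The \emph{KL constraint problem} $(\Sigma,Q,\{r_i\}_{i=1}^k)$ asks for the distribution $P=(p_x)$ which satisfies \eqref{eq:constraints} and minimizes
\[
D(P\|Q)=\sum_{x\in\Sigma}p_x\log\frac{p_x}{q_x}.
\]
For uniform $Q$ this amounts to maximizing entropy. The problem is \emph{augmented} if a \emph{target function} $s:\Sigma\to\rr$ is also given. We always assume that it is, since one may take $s=0$, and we write $r_0=1$ and $r_{k+1}=s$.

\begin{defn}
The problem is \emph{normalized} if
\[
\ee_Q(r_ir_j)=\delta_{ij}\qquad\text{for }0\le i\le k,\quad 0\le j\le k+1.
\]
\end{defn}

This is the hypothesis of \cite{NST}, and we assume it throughout. If $1,r_1,\ldots,r_k$ are linearly independent, it can be arranged by orthonormalizing them and subtracting from $s$ its projection on their span.

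\begin{lem}\label{lem:analytic}
For small $\rho$ there is a unique minimizer $P$. It has the form
\begin{equation}\label{eq:gibbs}
p_x=q_x\exp\Big(-1-\lambda_0-\sum_{i=1}^k\lambda_ir_i(x)\Big),
\end{equation}
and the functions $\lambda_i(\rho)$ and $\sigma(\rho)=\ee_Ps$ are analytic near $\rho=0$.
\end{lem}

This lemma is not an input to our argument; it will be obtained together with the theorems. We denote the Taylor coefficients by
\[
\lambda_j(\rho)=\sum_I L_{j,I}\,\rho^I,\qquad \sigma(\rho)=\sum_I M_I\,\rho^I,
\]
where $I=(a_1,\ldots,a_k)\in\mathbb Z_{\ge0}^k$ and $\rho^I=\prod_i\rho_i^{a_i}$. We also put $|I|=\sum_i a_i$ and $|\rho|=\sum_i|\rho_i|$.

\section{Results}\label{sec:results}

\subsection{Moment trees}

\begin{defn}\label{def:tree}
Let $0\le j\le k+1$. A \emph{$j$-moment tree} $\Gamma$ is a finite tree with at least one edge, no vertex of degree $2$, a distinguished \emph{output leaf}, and edge labels such that
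\begin{enumerate}
\item the edge at the output leaf has label $j$, called the \emph{output} of $\Gamma$;
\item the edge at any other leaf has a label in $\{1,\ldots,k\}$;
\item every remaining edge has a label in $\{0,\ldots,k\}$.
\end{enumerate}
The neighbor of the output leaf is the \emph{root}, and vertices other than leaves are \emph{inner}. Isomorphisms preserve the output leaf and the labels. We identify isomorphic trees, and write $\Aut\Gamma$ for the automorphism group.
\end{defn}

The \emph{leaf multi-index} $I_\Gamma=(a_1,\ldots,a_k)$ records the number $a_i$ of non-output leaves whose edge has label $i$. The \emph{order} of $\Gamma$ is $|I_\Gamma|\ge1$. There are finitely many trees of each order, since inner vertices have degree at least $3$. A tree with a single edge exists only for $1\le j\le k$.

\begin{defn}\label{def:amp}
An inner vertex $v$ whose edges have labels $i_1,\ldots,i_d$ has \emph{coupling value}
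$C_v=(-1)^{d+1}\,\ee_Q(r_{i_1}\cdots r_{i_d})$.
The \emph{amplitude} of $\Gamma$ is
\[
A_\Gamma=(-1)^{|I_\Gamma|}\prod_{v\text{ inner}}C_v .
\]
In particular, a single edge has amplitude $-1$.
\end{defn}

\begin{thm}[{\cite[Theorems 2.4 and 2.5]{NST}}]\label{thm:moments}
For a normalized KL constraint problem, every multi-index $I$ and every $1\le j\le k$,
\begin{equation}\label{eq:main}
L_{j,I}=\sum_{\substack{\Gamma\text{ with output }j\\ I_\Gamma=I}}\frac{A_\Gamma}{|\Aut\Gamma|},
\qquad
M_I=\sum_{\substack{\Gamma\text{ with output }k+1\\ I_\Gamma=I}}\frac{A_\Gamma}{|\Aut\Gamma|},
\end{equation}
where $\Gamma$ ranges over moment trees.
\end{thm}

\subsection{Cumulant trees}

The \emph{joint cumulant} of $f_1,\ldots,f_d\in\rr^\Sigma$ is
\[
\kappa(f_1,\ldots,f_d)=\frac{\partial^d}{\partial t_1\cdots\partial t_d}\Big|_{t=0}\log\ee_Q\,e^{t_1f_1+\cdots+t_df_d}.
\]

\begin{defn}
For $1\le j\le k+1$, a \emph{$j$-cumulant tree} is a tree as in Definition \ref{def:tree} in which the label $0$ does not occur. Its amplitude is given by Definition \ref{def:amp} with the coupling values $C_v=(-1)^{d+1}\kappa(r_{i_1},\ldots,r_{i_d})$.
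\end{defn}

\begin{thm}[{\cite[Theorems 2.9 and 2.10]{NST}}]\label{thm:cumulants}
Both formulas in \eqref{eq:main} also hold when $\Gamma$ ranges over cumulant trees.
\end{thm}

\begin{rem}
For $k=1$, let $m_d$ and $\kappa_d$ be the moments and cumulants of $r_1$. The moment trees of order at most $3$ give
\[
\lambda_1=-\rho+\frac{m_3}{2}\rho^2+\Big(\frac{m_4}{6}-\frac{m_3^2}{2}-\frac12\Big)\rho^3+\cdots .
\]
The term $-\frac12$ comes from the tree with an edge labeled $0$. In the cumulant formula it is absorbed by $\kappa_4=m_4-3$.
\end{rem}

\subsection{Further Discussion and Future Directions}

The proof in \cite{NST} has five stages. Lagrange multipliers reduce the problem to finding a critical point. The analytic inverse function theorem gives analyticity. Banach iteration writes the critical point as a sum over planar trees. An orbit count removes the planar structure. Finally $\sigma$ is found by a substitution and a second orbit count.

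We know of no other published proof of \eqref{eq:main}. The shortest one we can assemble from the literature replaces the third stage by the tree inversion formula for formal power series. That formula carries the combinatorial difficulty; in \cite[Theorem 2.3]{JP} it is proved for leaf-labeled trees from a multivariate Fa\`a di Bruno formula. This route still needs an argument for analyticity, an orbit count to produce $1/|\Aut\Gamma|$, and a further composition for $\sigma$.

The proof below uses no auxiliary family of trees and no inversion, fixed point or composition theorem, and $\sigma$ needs no separate step. It is also effective.

\begin{cor}\label{cor:error}
Let $B=\max\{|r_i(x)|:0\le i\le k,\ x\in\Sigma\}$ and $\varepsilon=1/(8(k+2)B^2)$. The tree expansions converge to $\lambda_j$ and $\sigma$ whenever $|\rho|\le\varepsilon$. Discarding the trees of order greater than $N$ changes $\lambda_j$ by at most $2\varepsilon(|\rho|/\varepsilon)^{N+1}$, and $\sigma$ by at most $(\ee_Qs^2)^{1/2}$ times this amount.
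\end{cor}

The estimate ignores all cancellation between trees of the same order. It would be useful to have a radius which takes this cancellation into account.

\section{Cutting at the Root and Proofs of the Theorems}\label{sec:proofs}

\subsection{Cutting at the Root: an Identity for Tree Weights}

We treat the two kinds of trees together. For $u\in\rr^\Sigma$ put
\[
\begin{array}{llll}
\text{moments:} & J=\{0,\ldots,k\}, & K(u)=\ee_Qe^u, & Z(u)=1;\\[3pt]
\text{cumulants:} & J=\{1,\ldots,k\}, & K(u)=\log\ee_Qe^u, & Z(u)=\ee_Qe^u.
\end{array}
\]
From now on $j\in J\cup\{k+1\}$, and a \emph{$j$-tree} is a tree of the chosen kind with output $j$. Let $\langle f_1,\ldots,f_d\rangle$ be the $d$-th derivative of $K$ at $0$ in the directions $f_1,\ldots,f_d$. This symmetric multilinear form is the joint moment or the joint cumulant, respectively. Normalization gives
\begin{equation}\label{eq:low}
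\langle r_j\rangle=\delta_{j0},\qquad \langle r_j,r_i\rangle=\delta_{ij}\quad(i\in J).
\end{equation}
The derivative of $K$ at $u$ in the direction $r_j$ is $\ee_Q(r_je^u)/Z(u)$, an analytic function of $u$. Its Taylor expansion, valid for small $u$, is
\begin{equation}\label{eq:taylor}
\frac{\ee_Q(r_je^u)}{Z(u)}=\sum_{n\ge0}\frac1{n!}\langle r_j,\underbrace{u,\ldots,u}_{n}\rangle .
\end{equation}
By Cauchy's estimates for these functions, there is $B\ge1$ such that
\begin{equation}\label{eq:cauchy}
|\langle r_j,r_{i_1},\ldots,r_{i_n}\rangle|\le n!\,B^n\qquad(n\ge2,\ i_1,\ldots,i_n\in J).
\end{equation}

To a $j$-tree $\Gamma$ we attach a number and a function on $\Sigma$:
\[
w_\Gamma=\frac{A_\Gamma\,\rho^{I_\Gamma}}{|\Aut\Gamma|},\qquad u_\Gamma=-w_\Gamma\,r_j .
\]
Set $\rho_0=\rho_{k+1}=0$. Then for every $j$ the total weight $w_\Gamma$ of the single-edge $j$-trees is $-\rho_j$.

Let $\T$ be the set of trees with output in $J$. Given $n\ge2$ and $\Gamma_1,\ldots,\Gamma_n\in\T$, merge their output leaves into one vertex, and attach there a new output edge labeled $j$. The result is a $j$-tree, with \emph{branches} $\Gamma_1,\ldots,\Gamma_n$. Cutting at the root reverses this construction. So every $j$-tree other than a single edge is obtained in this way, from a sequence which is unique up to reordering. Leaf multi-indices add, so each branch has smaller order than the whole tree.

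\begin{lem}\label{lem:cut}
If $\Gamma$ is a $j$-tree with $n\ge2$ branches, then
\begin{equation}\label{eq:cut}
w_\Gamma=\frac1{n!}\sum\langle r_j,u_{\Gamma_1},\ldots,u_{\Gamma_n}\rangle,
\end{equation}
where the sum is over the sequences $(\Gamma_1,\ldots,\Gamma_n)\in\T^n$ which produce $\Gamma$.
\end{lem}

\begin{proof}
Fix one such sequence, with outputs $i_1,\ldots,i_n$. Let its distinct members have multiplicities $\mu_1,\mu_2,\ldots$, and put $m=\mu_1!\,\mu_2!\cdots$. An automorphism of $\Gamma$ consists of a permutation of isomorphic branches and an isomorphism of each branch onto its image. The root has degree $n+1$. Hence
\begin{align*}
|\Aut\Gamma|&=m\prod_{a=1}^n|\Aut\Gamma_a|,\\
A_\Gamma\,\rho^{I_\Gamma}&=(-1)^n\langle r_j,r_{i_1},\ldots,r_{i_n}\rangle\prod_{a=1}^nA_{\Gamma_a}\rho^{I_{\Gamma_a}}.
\end{align*}
Dividing gives $w_\Gamma=\langle r_j,u_{\Gamma_1},\ldots,u_{\Gamma_n}\rangle/m$. The sum in \eqref{eq:cut} has $n!/m$ terms, all equal.
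\end{proof}

\begin{lem}\label{lem:conv}
If $|\rho|\le\varepsilon:=1/(8(k+2)B^2)$, then $\sum_\Gamma|w_\Gamma|\le2|\rho|$, where the sum is over the trees of all outputs.
\end{lem}

\begin{proof}
Let $t_N$ be the sum over trees of order at most $N$, so $t_0=0$. Suppose $t_N\le2|\rho|$, which implies $Bt_N\le\frac12$. There are at most $k+2$ outputs, so \eqref{eq:cut} and \eqref{eq:cauchy} give
\[
t_{N+1}\le|\rho|+(k+2)\sum_{n\ge2}(Bt_N)^n\le|\rho|+8(k+2)B^2|\rho|^2\le2|\rho|.\qedhere
\]
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Lemma \ref{lem:analytic} and Theorems \ref{thm:moments} and \ref{thm:cumulants}]
For $|\rho|\le\varepsilon$ define
\[
W_j=\sum_{j\text{-trees }\Gamma}w_\Gamma,\qquad
u=\sum_{\Gamma\in\T}u_\Gamma=-\sum_{i\in J}W_ir_i,\qquad
p_x=\frac{q_xe^{u(x)}}{Z(u)} .
\]
By Lemma \ref{lem:conv}, each $W_j$ is an absolutely convergent power series in $\rho$, and $u\to0$ as $\rho\to0$. Take $\rho$ small enough for \eqref{eq:taylor} to apply.

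Sum \eqref{eq:cut} over all $j$-trees other than a single edge. Each sequence in $\T^n$, $n\ge2$, occurs exactly once, and the series converges absolutely because it is dominated by $\sum_{n\ge2}(2B|\rho|)^n$. By multilinearity,
\[
W_j+\rho_j=\sum_{n\ge2}\frac1{n!}\langle r_j,\underbrace{u,\ldots,u}_{n}\rangle .
\]
Now add the terms $n=0$ and $n=1$. By \eqref{eq:taylor} and \eqref{eq:low},
\begin{equation}\label{eq:key}
\sum_xp_xr_j(x)=\delta_{j0}+\langle r_j,u\rangle+W_j+\rho_j=
\begin{cases}
\delta_{j0}+\rho_j,& j\in J,\\
W_{k+1},& j=k+1,
\end{cases}
\end{equation}
since $\langle r_j,u\rangle$ is $-W_j$ in the first case and $0$ in the second.

The positive numbers $p_x$ sum to $1$. For moments this is \eqref{eq:key} with $j=0$, and for cumulants it is the definition of $Z$. So \eqref{eq:key} says that $P=(p_x)$ is a distribution which satisfies \eqref{eq:constraints} and has $\ee_Ps=W_{k+1}$.

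Let $P'$ be any distribution satisfying \eqref{eq:constraints}. The function $\log(P/Q)=u-\log Z(u)$ is a linear combination of $1,r_1,\ldots,r_k$, so it has the same expectation under $P'$ as under $P$. Therefore
\[
D(P'\|Q)=D(P'\|P)+\ee_{P'}\log(P/Q)=D(P'\|P)+D(P\|Q).
\]
Gibbs' inequality states that $D(P'\|P)\ge0$, with equality only if $P'=P$. Thus $P$ is the unique minimizer.

By construction $P$ has the form \eqref{eq:gibbs}, whose parameters are unique because $1,r_1,\ldots,r_k$ are linearly independent. We conclude that
\[
\lambda_j=W_j\quad(1\le j\le k),\qquad \sigma=W_{k+1},
\]
and, in the moment case, that $1+\lambda_0=W_0$. These functions are therefore analytic near $0$, and taking the coefficient of $\rho^I$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:error}]
The two expansions agree order by order, so we may use moments. By linearity in $s$ we may assume $\ee_Qs^2\le1$. Then $\ee_Q|r_j|\le1$ for all $j$, so \eqref{eq:cauchy} holds with the stated $B$. For moments \eqref{eq:taylor} holds for every $u$, so the preceding proof applies whenever $|\rho|\le\varepsilon$. For $\rho\ne0$ put $\rho'=\varepsilon\rho/|\rho|$. Since $w_\Gamma$ is homogeneous of degree $|I_\Gamma|$, Lemma \ref{lem:conv} gives
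\[
\sum_{|I_\Gamma|>N}|w_\Gamma(\rho)|\le\Big(\frac{|\rho|}{\varepsilon}\Big)^{N+1}\sum_\Gamma|w_\Gamma(\rho')|\le2\varepsilon\Big(\frac{|\rho|}{\varepsilon}\Big)^{N+1}.\qedhere
\]
\end{proof}

\end{document}
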